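# Convergence and Divergence of Unregularized Online Learning with Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether unregularized online gradient descent needs a symmetric kernel. We consider kernels whose Gram matrices have numerical range in a sector of half-angle $\omega<\pi/2$, so that Mercer kernels are the case $\omega=0$. For smooth convex losses and step sizes $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$, we show that the critical exponent is
$$\theta_\omega=\frac{2\omega}{\pi+2\omega}.$$
Above it, the expected excess generalization error of the last iterate always tends to zero. Below it, there is a fixed problem with i.i.d. data on which the algorithm starts at a minimizer and its generalization error is almost surely unbounded. For $\theta_\omega<\theta\le1/2$ we find the exact exponent of the worst-case rate, which is $1/2-\omega/\pi$ for the standard choice $\theta=1/2$. We also give almost sure and high-probability rates. The upper bounds measure the progress of the algorithm by a derivative of fractional order. The lower bounds come from a cascade that moves sampling noise to ever longer time scales.

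## 1 Introduction

Online gradient descent builds a predictor from a stream of examples, adding one kernel function for each example. Let $z_t=(x_t,y_t)$ be independent samples from a probability measure $\rho$ on $\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. Given a loss $\phi:\mathcal Y\times\mathbb R\to\mathbb R_+$, a continuous real kernel $K$ and step sizes $\eta_t>0$, the algorithm is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\,\phi'(y_t,f_t(x_t))\,K_{x_t},\tag{1.1}$$
where $K_x=K(x,\cdot)$ and $\phi'$ is the derivative in the second argument. The goal is a small generalization error $\mathcal E(f)=\int\phi(y,f(x))\,d\rho$.

Lei, Shi and Guo [10] analysed (1.1) for Mercer kernels without assuming bounded iterates. They combine two measures of one-step progress: the decrease of the generalization error, and the decrease of the distance to a minimizer. The first uses only the positivity of $K$, while the second also uses its symmetry. The recursion itself makes sense without symmetry, and many similarity measures are directed. It is therefore natural to ask whether (1.1) still converges when $K$ is positive but not symmetric.

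We measure asymmetry by an angle. For $0\le\omega<\pi/2$, call $K$ **$\omega$-sectorial** if
$$\sum_{i,j}c_i\overline{c_j}\,K(x_i,x_j)\in\{re^{i\varphi}:r\ge0,\ |\varphi|\le\omega\}$$
for all finite families $x_i\in\mathcal X$ and $c_i\in\mathbb C$. The $0$-sectorial kernels are the Mercer kernels. Here are two other examples.

- The kernel $K(x,x')=\langle Px,x'\rangle$ is sectorial when $P+P^\top$ is positive definite. Then (1.1) is stochastic gradient descent with the fixed preconditioner $P$.
- On the line, let $K(x,x')=e^{-a(x'-x)}$ for $x'\ge x$ and $K(x,x')=e^{-b(x-x')}$ otherwise, with $a,b>0$. Its Fourier transform is $(a+b)/(ab+\lambda^2+i\lambda(b-a))$, so it is $\omega$-sectorial with $\sin\omega=|a-b|/(a+b)$.

We show that symmetry is not needed for convergence, but that every positive angle costs a power of the sample size in the worst case, and we determine this power. In particular, an arbitrarily small asymmetry can make the algorithm diverge with polynomially decaying step sizes.

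Section 2 states the results, Section 3 compares them with earlier work, and Section 4 contains the proofs.

## 2 Main Results

Throughout, $K$ is $\omega$-sectorial. Its symmetric part $S(x,x')=\frac12(K(x,x')+K(x',x))$ is a Mercer kernel. Let $H$ be the reproducing kernel Hilbert space of $S$, with norm $\|\cdot\|$. The iterates lie in $H$ by Lemma 6. We use the class of losses studied in [10].

**Assumption 1.** The loss is nonnegative, and it is convex and differentiable in its second argument. For some $\alpha\in(0,1]$ and $L>0$,
$$|\phi'(y,s)-\phi'(y,\tilde s)|\le L|s-\tilde s|^\alpha\qquad\text{for all }y,s,\tilde s.$$
Moreover, $\sup_y\phi(y,0)$, $\sup_xK(x,x)$ and $\sup_t\eta_t$ are finite, and $\mathcal E$ has a minimizer $f_H$ in $H$.

The loss is called smooth if $\alpha=1$. We write $\hat A_t=\mathcal E(f_t)-\mathcal E(f_H)$ and $A_t=\mathbb E\hat A_t$, and put
$$\gamma_\omega=\frac{2\omega}{\pi},\qquad r_\omega(\theta)=\min\{\theta,1-\theta\}-\gamma_\omega(1-\theta).$$
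For $0<\theta<1$, we have $r_\omega(\theta)>0$ exactly when $\theta>\theta_\omega$.

### 2.1 Convergence in expectation

Our first result is a sufficient condition for general step sizes. For $\gamma\in(\gamma_\omega,1)$, and with the convention $\eta_0=1$, define
$$\Delta_T=\sum_{t=0}^T\frac{\eta_t^{1+\alpha}}{\big(1+\sum_{j=t+1}^T\eta_j\big)^{1-\gamma}}.$$

**Theorem 1.** *Let Assumption 1 hold and let $\gamma\in(\gamma_\omega,1)$. If $\Delta_T\to0$, then $A_{T+1}=O(\Delta_T)$.*

**Corollary 2.** *Let Assumption 1 hold.*

*(a) If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^p<\infty$ for some $p<1+\frac{\alpha\pi}{2\omega}$, then $A_t\to0$. For $\omega=0$, every finite $p$ is allowed.*

*(b) If $\alpha=1$ and $\eta_t=\eta_1t^{-\theta}$ with $\theta_\omega<\theta<1$, then $A_T=O(T^{-r_\omega(\theta)+\epsilon})$ for every $\epsilon>0$.*

**Remark 1.** Part (a) always allows $p=1+\alpha$. For smooth losses, the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ therefore suffice for every sectorial kernel.

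### 2.2 Almost sure convergence and divergence

For Lipschitz losses, such as the logistic and Huber losses, the same rate holds with probability one.

**Theorem 3.** *In the setting of Corollary 2(b), suppose that $\phi'$ is bounded. Then $t^{r_\omega(\theta)-\epsilon}\hat A_t\to0$ almost surely for every $\epsilon>0$.*

The next theorem shows that the dependence on the angle is exact.

**Theorem 4.** *Let $0<\omega<\pi/2$, $\epsilon_0>0$, and $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ and $0<\theta<1$. There are an $\omega$-sectorial kernel, a loss with bounded derivative and a measure $\rho$ such that Assumption 1 holds with $\alpha=1$ and $f_H=f_1=0$, and*
$$\limsup_{t\to\infty}\ t^{\,\theta-\gamma_\omega(1-\theta)+\epsilon_0}\,\hat A_t=\infty\quad\text{almost surely}.$$
*The same holds with $A_t$ in place of $\hat A_t$. In particular, for $\theta<\theta_\omega$ there is such a problem with $\limsup A_t=\infty$ and $\limsup\hat A_t=\infty$ almost surely.*

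**Remark 2.** For smooth losses and $\omega>0$, these results give three sharp statements.

- The critical decay exponent is $\theta_\omega$. It increases from $0$ to $1/2$ with the angle, so no $\theta<1/2$ works for all sectorial kernels.
- The summability exponent $1+\pi/(2\omega)$ in Corollary 2(a) cannot be increased. Given a larger $p$, take $1/p<\theta<\theta_\omega$.
- For $\theta_\omega<\theta\le1/2$, the rate exponent $r_\omega(\theta)$ cannot be increased, either in expectation or almost surely.

**Remark 3.** We do not decide the endpoint $\theta=\theta_\omega$, and we do not claim sharp rates for $\theta>1/2$ or $\alpha<1$. The loss in Theorem 4 is built for the purpose, and particular losses may behave better.

### 2.3 Convergence rates with high probability

**Theorem 5.** *Let Assumption 1 hold and let $\gamma\in(\gamma_\omega,1)$. Suppose that $\phi'$ is bounded and $\{\eta_t\}_{t\ge1}$ is nonincreasing. There is a constant $C$ such that, for all $T\in\mathbb N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
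$$\hat A_{T+1}\le C\Delta_T\log\frac{2T}{\delta}.$$

## 3 Discussions

### 3.1 Related work on symmetric kernels

Ying and Zhou [19] proved convergence in expectation when $\sum\eta_t=\infty$ and $\sum\eta_t^{1+\alpha}<\infty$. Lei, Shi and Guo [10] weakened this condition and added almost sure and high-probability results.

Last-iterate bounds of order $T^{-1/2}$, up to logarithms, are due to Shamir and Zhang [18] on bounded domains. Liu and Zhou [13] removed the bounded domain, and Garrigos et al. [4] treated smooth losses without a uniform variance bound. For non-smooth problems, a logarithmic loss can be unavoidable [6, 9].

These upper bounds rest on the one-step inequality for distances, which fails for $\omega>0$. Theorem 4 shows that their conclusions then fail too, by a power of $T$. We claim no improvement for $\omega=0$.

### 3.2 Related work on asymmetric kernels and preconditioners

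Batch least squares learning with asymmetric kernels is studied in [7]. Massé and Ollivier [14, Corollary 3.6] prove local convergence of stochastic gradient descent near a nondegenerate minimizer when the preconditioner has positive definite symmetric part. In sampling, non-reversible drifts are added to accelerate convergence to equilibrium [8].

Our results are global, need no strong convexity, and hold in infinite dimension. We know of no earlier sharp threshold or rate for a fixed asymmetric kernel in this setting.

### 3.3 Related work on the methods

Sectorial operators are called angle-bounded in the theory of Hammerstein equations, and Lemma 6 is the factorization of Browder and Gupta [1] written for kernels.

Our upper bound averages convexity inequalities over the past and checks a sign in the frequency domain. This is the multiplier method of Zames and Falb [20], brought to optimization by Lessard, Recht and Packard [11]. Related inequalities are standard for Volterra equations [5]. We use a multiplier whose fractional order is matched to the angle. The passage to the last iterate is a weighted form of the argument in [18, 12]. The cancellation of a martingale's variance by the descent term, used for Theorem 5, comes from [10].

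Our lower bound uses a maximum of convex pieces to steer the iterates, as in [6]. Here the steering has to be powered by i.i.d. noise and realized by smooth losses of linear predictions. The idea of turning noise into rotation comes from Brownian motors [16].

## 4 Proofs

Put $\beta=\tan\omega$. The letters $C,c$ denote positive constants that are independent of $T$ and may change between occurrences. The following lemma is proved in the appendix.

**Lemma 6.** *There is an operator $M=I+J$ on $H$, with $J^*=-J$ and $\|J\|\le\beta$, such that $K_x=MS_x$. Conversely, if $M$ has this form on a real Hilbert space and $x\mapsto\mathbf x$ is a feature map into that space, then $\langle M\mathbf x,\mathbf x'\rangle$ is an $\omega$-sectorial kernel.*

Let $G_t=\phi'(y_t,f_t(x_t))S_{x_t}$, $g_t=\nabla\mathcal E(f_t)$ and $\xi_t=G_t-g_t$. Then $f_{t+1}=f_t-\eta_tMG_t$, and the $\xi_t$ are martingale differences.

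We use two consequences of Assumption 1 from [10, Section 4]. First, $|\phi'|^2\le C(1+\phi)$. Hence each $f_t$ is a bounded random variable and
$$\mathbb E\|G_t\|^2\le C(1+A_t).\tag{4.1}$$
Second, $\mathcal E(f+h)\le\mathcal E(f)+\langle\nabla\mathcal E(f),h\rangle+C\|h\|^{1+\alpha}$. Since $\langle g_t,Mg_t\rangle=\|g_t\|^2$, this gives
$$\hat A_{t+1}\le\hat A_t-\eta_t\|g_t\|^2-\eta_t\langle g_t,M\xi_t\rangle+C_1\eta_t^{1+\alpha}\|G_t\|^{1+\alpha}.\tag{4.2}$$

### 4.1 Proofs for convergence in expectation

The expansion of $\|f_{t+1}-f_H\|^2$ contains the term $\eta_t\langle f_t-f_H,Jg_t\rangle$, which has no sign. Proposition 7 is our substitute for that expansion.

Fix $T$ and $\gamma\in(\gamma_\omega,1)$, and let $\tau_t=\eta_1+\dots+\eta_{t-1}$. Let $k(r)=(1+r)^{-\gamma}$ and $k_0(r)=r^{-\gamma}$ for $r>0$, both extended by zero. Let $w(\lambda)$ be the probability density on $\mathbb R$ proportional to $\min\{|\lambda|^{\gamma-1},\lambda^{-2}\}$. Working in the complexification of $H$, define for $t,m\le T$
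$$b_t=\int_{\tau_t}^{\tau_{t+1}}k(\tau_{T+1}-r)\,dr,\qquad
\Xi_m=\int_{\mathbb R}\Big\|\sum_{t=m}^T\eta_te^{-i\lambda\tau_{t+1}}\xi_t\Big\|^2w(\lambda)\,d\lambda.$$

**Proposition 7.** *There is a constant $C_2$ such that, for every sample path, every $m\le T$ and every $f^\circ\in H$,*
$$\sum_{t=m}^Tb_t\big(\mathcal E(f_t)-\mathcal E(f^\circ)\big)\le C_2\Big(\|f_m-f^\circ\|^2+\Xi_m+\sum_{t=m}^T\eta_t\|g_t\|^2\Big).$$

*Proof.* Let $I=[\tau_m,\tau_{T+1})$. On $[\tau_t,\tau_{t+1})\subset I$ put $f(\tau)=f_t$, $g(\tau)=g_t$ and $e(\tau)=(\tau-\tau_t)g_t$. Put $g=e=0$ outside $I$, and $f(\tau)=f^\circ$ for $\tau<\tau_m$. The function $-k'$ is a probability density on $(0,\infty)$. Define
$$Df(\tau)=\int_0^\infty\big(f(\tau)-f(\tau-r)\big)(-k'(r))\,dr.$$
Convexity gives $D(\mathcal E\circ f)\le\langle g,Df\rangle$ on $I$. Integrating over $I$ and using Fubini's theorem on the left,
$$\sum_{t=m}^Tb_t\big(\mathcal E(f_t)-\mathcal E(f^\circ)\big)\le\int_I\langle g,Df\rangle\,d\tau.\tag{4.3}$$

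For $\tau<\tau_{T+1}$ the recursion reads
$$f(\tau)=f^\circ+(f_m-f^\circ)\mathbb 1_{\tau\ge\tau_m}-M\int_{-\infty}^\tau g-M\sum_{t=m}^T\eta_t\xi_t\mathbb 1_{\tau\ge\tau_{t+1}}+Me(\tau).$$
The operator $D$ sends $\mathbb 1_{\tau\ge s}$ to $k(\tau-s)$. Hence $Df=-Mk_0*g+h_1+h_2$ on $I$, where
$$h_1=k(\cdot-\tau_m)(f_m-f^\circ)-M\sum_{t=m}^T\eta_tk(\cdot-\tau_{t+1})\xi_t,\qquad h_2=M(k_0-k)*g+MDe.$$
We have $k_0-k\in L^1$, the operator $D$ has norm at most $2$ on $L^2$, and $\|e(\tau)\|\le C\|g(\tau)\|$. Therefore
$$\int\langle g,h_2\rangle\le C\|g\|_{L^2}^2=C\sum_{t=m}^T\eta_t\|g_t\|^2.\tag{4.4}$$

For the other two terms we use Plancherel's identity. To justify it, multiply $k_0$ and $k$ by $e^{-\varepsilon r}$ and let $\varepsilon\downarrow0$. Dominated convergence applies because $\hat g$ is bounded and is $O(1/|\lambda|)$.

The transform $\hat k_0(\lambda)=\Gamma(1-\gamma)(i\lambda)^{\gamma-1}$ has argument $\pm\frac\pi2(1-\gamma)$. For a complex vector $v$, the number $\langle Mv,v\rangle$ has real part $\|v\|^2$ and argument in $[-\omega,\omega]$. The condition $\gamma>\gamma_\omega$ says exactly that $\frac\pi2(1-\gamma)+\omega<\frac\pi2$. Thus, for some $c_1>0$,
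$$\int\langle g,Mk_0*g\rangle\,d\tau\ge c_1\int|\lambda|^{\gamma-1}\|\hat g(\lambda)\|^2\,d\lambda.\tag{4.5}$$

Since $k$ decreases on $(0,\infty)$, integration by parts gives
$$|\hat k(\lambda)|\le\int_0^{1/|\lambda|}k+\frac{2k(1/|\lambda|)}{|\lambda|}\le C\min\{|\lambda|^{\gamma-1},|\lambda|^{-1}\}.$$
So $|\hat k(\lambda)|^2\le Cw(\lambda)\max\{|\lambda|^{\gamma-1},1\}$, and Young's inequality yields
$$\int\langle g,h_1\rangle\,d\tau\le c_1\int\max\{|\lambda|^{\gamma-1},1\}\|\hat g\|^2\,d\lambda+C\big(\|f_m-f^\circ\|^2+\Xi_m\big).$$
The first term exceeds the right side of (4.5) by at most $C\|g\|_{L^2}^2$. Combining this with (4.3)–(4.5) proves the claim. ∎

We now combine Proposition 7 with (4.2). Put $b_{T+1}=2C_2$ and $B_m=\sum_{t=m}^{T+1}b_t$, so that
$$B_{t+1}\ge c\Big(1+\sum_{j=t+1}^T\eta_j\Big)^{1-\gamma},\qquad 0\le t\le T.\tag{4.6}$$
Define
$$N_m=-\sum_{t=m}^T\eta_t\Big(\langle g_t,M\xi_t\rangle+\tfrac12\|g_t\|^2\Big),\qquad
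V_m=\Xi_m+2N_m+2C_1\sum_{t=m}^T\eta_t^{1+\alpha}\|G_t\|^{1+\alpha}.$$

**Proposition 8.** *For every sample path,*
$$\hat A_{T+1}\le C_2\Big[\frac{\|f_H\|^2+2\hat A_1+V_1}{B_1}+\sum_{m=1}^T\Big(\frac1{B_{m+1}}-\frac1{B_m}\Big)V_m\Big].$$

*Proof.* Summing (4.2) gives
$$\Xi_m+\sum_{t=m}^T\eta_t\|g_t\|^2\le2(\hat A_m-\hat A_{T+1})+V_m.$$
Let $\bar A_m=B_m^{-1}\sum_{t=m}^{T+1}b_t\hat A_t$. Proposition 7 with $f^\circ=f_m$, and then with $m=1$ and $f^\circ=f_H$, gives
$$B_m(\bar A_m-\hat A_m)\le C_2V_m,\qquad B_1\bar A_1\le C_2(\|f_H\|^2+2\hat A_1+V_1).$$
Finally, $\bar A_{T+1}=\hat A_{T+1}$ and
$$\bar A_{m+1}-\bar A_m=\Big(\frac1{B_{m+1}}-\frac1{B_m}\Big)B_m(\bar A_m-\hat A_m).$$
Summing over $m$ completes the proof. ∎

*Proof of Theorem 1.* Orthogonality of martingale differences gives $\mathbb E\,\Xi_m=\sum_{t=m}^T\eta_t^2\,\mathbb E\|\xi_t\|^2$. Also $\mathbb EN_m\le0$. By (4.1), we get $\mathbb EV_m\le\sum_{t=m}^Tv_t$ with $v_t=C\eta_t^{1+\alpha}(1+A_t)$. For any numbers $v_t$,
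$$\frac1{B_1}\sum_{t=1}^Tv_t+\sum_{m=1}^T\Big(\frac1{B_{m+1}}-\frac1{B_m}\Big)\sum_{t=m}^Tv_t=\sum_{t=1}^T\frac{v_t}{B_{t+1}}.\tag{4.7}$$
Proposition 8 and (4.6) therefore give
$$A_{T+1}\le C\Delta_T\big(1+\max_{t\le T}A_t\big).$$
Since $C\Delta_T\le1/2$ for large $T$, the sequence $A_t$ is bounded. The same inequality then gives $A_{T+1}=O(\Delta_T)$. ∎

*Proof of Corollary 2.* (a) After increasing $p$, we may assume that $q=(p-1)/\alpha$ lies in $(1,1/\gamma_\omega)$. Choose $\gamma\in(\gamma_\omega,1/q)$. The conjugate exponent $q'$ satisfies $(1-\gamma)q'>1$. By Hölder's inequality with weights $\eta_t$, the terms of $\Delta_T$ with $t\ge t_1$ sum to at most
$$C\Big(\sum_{t\ge t_1}\eta_t^p\Big)^{1/q}\Big(\int_0^\infty(1+r)^{-(1-\gamma)q'}dr\Big)^{1/q'}.$$
This is small for large $t_1$, uniformly in $T$. Each remaining term tends to zero because $\sum\eta_t=\infty$. Hence $\Delta_T\to0$.

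(b) The terms with $t\le T/2$ contribute $O\big(T^{(1-\theta)(\gamma-1)+(1-2\theta)_+}\log T\big)$, and the others contribute $O(T^{-\theta+\gamma(1-\theta)})$. For $\gamma$ close to $\gamma_\omega$ this gives $\Delta_T\to0$ and $\Delta_T=O(T^{-r_\omega(\theta)+\epsilon})$. ∎

### 4.2 Proofs for almost sure convergence and divergence

*Proof of Theorem 3.* Apply Theorem 5, proved in Section 4.3, with $\delta=T^{-2}$. Use the last estimate for $\Delta_T$ with $\epsilon/2$ in place of $\epsilon$, and conclude by the Borel–Cantelli lemma. ∎

The construction for Theorem 4 has three components.

- Lemma 9 turns a rotating signal into one that is $\Lambda$ times slower and can carry a load of order $\Lambda^\gamma$.
- Lemma 10 turns noise into a rotating signal.
- Lemma 11 realizes the convex functions of these two lemmas by losses of linear predictions.

A chain of $O(\log T)$ copies of the first component then amplifies the noise by a power of $T$.

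Notation in this subsection is independent of Section 4.1. We regard $\mathbb C^n$ as a real Hilbert space with $\langle z,z'\rangle=\operatorname{Re}\sum\overline{z_j}z_j'$. The operator $M$ multiplies complex coordinates by $1+i\beta$ and fixes real coordinates. Solutions of differential equations are Lipschitz paths, defined on an interval starting at $0$, that satisfy the equations almost everywhere.

Let $e(\sigma)=e^{-2\pi i\sigma}$. A path $\zeta$ in $\mathbb C$ is a **$\delta$-rotation with phase $\chi$** if $\chi$ is Lipschitz and
$$\chi(0)=0,\qquad|\chi'-1|\le\delta,\qquad|\zeta-e(\chi)|\le\delta.$$

**Lemma 9.** *Let $0<\gamma<\gamma_\omega$. There are $\delta\in(0,1/10)$ and $Z\ge1$ such that the following holds for every large integer $\Lambda$. There exist a dimension $n$, a linear map $\ell:\mathbb C^n\to\mathbb C$, a number $\varepsilon_1>0$, a compact set $\Sigma$, and a convex $C^1$ function $\Phi\ge0$ on $\mathbb C^n\times\mathbb C$ with $\Phi(0,1)=0$ and $|\nabla_\zeta\Phi|\le2Z$. If $\zeta$ is a $\delta$-rotation with phase $\chi$, and paths $u,b$ satisfy*
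$$u(0)=0,\qquad\big|u'+M(\nabla_u\Phi(u,\zeta)+\ell^*b)\big|\le\varepsilon_1,\qquad|b|\le\delta\gamma\Lambda^\gamma,$$
*then $(u,\zeta)$ stays in $\Sigma$, and*
$$|1+\ell u-e(\chi/\Lambda)|\le\delta,\qquad\Phi(u,\zeta)\ge1\ \text{ whenever }\ \tfrac14\le\chi\le\tfrac34.$$

*Proof.* In this proof, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\beta$ and $\gamma$.

*Step 1: a closed curve.* Write $1-(1-z)^\gamma=\sum_{j\ge1}\varrho_jz^j$. Then $0<\varrho_j\le Cj^{-1-\gamma}$, $\varrho_1=\gamma$ and $\sum\varrho_j=1$. Let $n=n_0\Lambda$, with an integer $n_0$ chosen below. For $j\le n$ put $\lambda_j=2\pi j/\Lambda$, $c_j=(\Lambda^\gamma\varrho_j\lambda_j)^{1/2}$, and
$$g_j(\sigma)=c_j\,e(j\sigma/\Lambda),\qquad U_j(\sigma)=\frac{(1+i\beta)c_j}{i\lambda_j}\big(e(j\sigma/\Lambda)-1\big).$$
Thus $U(0)=0$ and $U'=-Mg$. For real $\sigma,\chi$, let $\varphi=2\pi(\sigma-\chi)/\Lambda$ and $d=\operatorname{dist}(\sigma-\chi,\Lambda\mathbb Z)$. Direct computation gives
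$$\langle g(\sigma),U(\chi)-U(\sigma)\rangle=\Lambda^\gamma\sum_{j\le n}\varrho_j\big[\sin j\varphi-\beta(1-\cos j\varphi)\big],\tag{4.8}$$
$$\sum_{j\le n}c_j|U_j(\chi)-U_j(\sigma)|\le C\Lambda^\gamma\sum_{j\ge1}j^{-1-\gamma}\min\{1,jd/\Lambda\}\le Cd^\gamma.\tag{4.9}$$

Extended over all $j\ge1$, the sum in (4.8) equals $-\operatorname{Im}W-\beta\operatorname{Re}W$, where $W=(1-e^{i\varphi})^\gamma$. Here $|W|\ge(4d/\Lambda)^\gamma$. The condition $\gamma<\gamma_\omega$ gives $|\arg W|\le\pi\gamma/2<\omega$. Hence (4.8) is at most $-cd^\gamma+Cn_0^{-\gamma}$.

Define the convex functions
$$Q_\sigma(u)=\langle g(\sigma),u-U(\sigma)\rangle+\kappa\sum_{j\le n}c_j|u_j-U_j(\sigma)|.$$
Fix $\kappa\in(0,1)$ small and $n_0$ large. Then, for a constant $\bar c>0$,
$$|Q_\sigma(U(\chi))|\le Cd^\gamma\ \text{ always},\qquad Q_\sigma(U(\chi))\le-4\bar c\ \text{ if }d\ge\tfrac12.\tag{4.10}$$
We also have $\lambda_j\le C$ and $\sum c_j^2\le C\Lambda^{\gamma-1}n^{1-\gamma}\le C$. Since $Q_\sigma$ is $2c_j$-Lipschitz in $u_j$, there is a constant $Y\in(0,1)$, independent of $\Lambda$, such that
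$$|Q_\sigma(u)-Q_\sigma(U(\chi))|\le\bar c\quad\text{if }|u_j-U_j(\chi)|\le2Yc_j\text{ for all }j.\tag{4.11}$$

*Step 2: the function.* Let $\delta$ be small in terms of these constants, and let $Z=\delta^{-3}$. Put
$$\Phi^0(u,\zeta)=\Big(\max_{\sigma\in\mathbb R/\Lambda\mathbb Z}\big[Q_\sigma(u)+Z\langle e(\sigma),\zeta\rangle\big]+Z(|\zeta-1|-1)-\max_\sigma Q_\sigma(0)\Big)_+.$$
This function is convex, vanishes at $(0,1)$, and is $2Z$-Lipschitz in $\zeta$. By (4.10), $\max_\sigma Q_\sigma(0)\le C$.

Write $y=u-U(\chi)$, and suppose that $|y_j|\le2Yc_j$ for all $j$ and $|\zeta-e(\chi)|\le2\delta$. Then $\zeta=|\zeta|e(\tilde\chi)$ with $|\tilde\chi-\chi|\le\delta/2$. By (4.10) and (4.11),
$$Q_{\tilde\chi}(u)\ge-2\bar c,\qquad Q_\sigma(u)\le-3\bar c\ \text{ if }d\ge\tfrac12,\qquad Q_\sigma(u)\le C\ \text{ for all }\sigma.$$
The point $\tilde\chi$ maximizes $\langle e(\sigma),\zeta\rangle$. So every maximizer $\sigma$ of the square bracket in $\Phi^0$ satisfies $d<1/2$ and
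$$Z|\zeta|\big(1-\cos2\pi(\sigma-\tilde\chi)\big)\le C.$$
For small $\delta$ this forces $d\le\delta$, and consequently
$$|g_j(\sigma)-g_j(\chi)|+|U_j(\sigma)-U_j(\chi)|\le C\delta c_j.$$

Call $\chi$ *regular* if $\operatorname{dist}(\chi,\mathbb Z)\ge2\delta$. Taking $\sigma=\tilde\chi$ shows that, for regular $\chi$,
$$\Phi^0(u,\zeta)\ge Z\big(4\operatorname{dist}(\chi,\mathbb Z)-4\delta\big)-C\ge2.\tag{4.12}$$
The subdifferential of a maximum over a compact continuous family of convex functions is the convex hull of the subdifferentials of the active members. Therefore, if $\chi$ is regular and $|y_j|\ge Yc_j/3$, the $u_j$-component of every subgradient of $\Phi^0$ equals
$$g_j(\chi)+\kappa c_j\frac{y_j}{|y_j|}+O(\delta c_j).\tag{4.13}$$
At every point, that component has modulus at most $2c_j$.

Let $\varepsilon_1=\delta Y\min\{1,c_1,\dots,c_n\}$, and let $\Phi$ be a Moreau envelope of $\Phi^0$ with a sufficiently small parameter. Then $\Phi$ is convex and $C^1$, and $0\le\Phi\le\Phi^0\le\Phi+1$. Its gradient at any point is a subgradient of $\Phi^0$ at a point within distance $\varepsilon_1$. Thus $\nabla_{u_j}\Phi$ has the form (4.13) whenever $\chi$ is regular, $|\zeta-e(\chi)|\le\delta$, $|y_k|\le Yc_k$ for all $k$, and $|y_j|\ge Yc_j/2$.

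*Step 3: stability.* Let $\ell u=i\lambda_1u_1/((1+i\beta)c_1)$. Then $1+\ell U(\chi)=e(\chi/\Lambda)$. The vector $\ell^*b$ has only a first component, of modulus at most $|b|\lambda_1/c_1\le\delta c_1$. Along the solution, $y(0)=0$ and
$$y_j'=-(1+i\beta)\big(\nabla_{u_j}\Phi-g_j(\chi)\big)+O(\delta c_j).$$
Consider times before any $|y_k|$ reaches $Yc_k$. We always have $|y_j|'\le Cc_j$. If $\chi$ is regular and $|y_j|\ge Yc_j/2$, then (4.13) gives $|y_j|'\le-\kappa c_j/2$.

In a time interval of length $s$, the times at which $\chi$ is not regular have measure at most $C\delta(1+s)$. Integrating from the last time at which $|y_j|\le Yc_j/2$, we obtain
$$|y_j|\le(Y/2+C\delta)c_j<Yc_j.$$
So this bound holds for all time. It confines $(u,\zeta)$ to a compact set, and it gives $|\ell y|\le2\pi/\Lambda\le\delta$ for large $\Lambda$. The last assertion follows from (4.12). ∎

For the second component, let $h(r)=2e^{-2r}-e^{-r}$ for $r\ge0$. Let $X$ be a stationary centered Ornstein–Uhlenbeck process with correlation function $e^{-|r|}$, and put
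$$c_*=\mathbb E\Big(\int_0^\infty h(r)\operatorname{sgn}X(-r)\,dr\Big)^2,\qquad\nu=\frac{2\pi}{c_*(1+\beta^2)}.$$
The integral has covariance $\frac16\mathbb E|X(0)|$ with $X(0)$, so $c_*>0$.

**Lemma 10.** *For each $\delta>0$ there are numbers $\varepsilon_2>0$ and $C_0\ge1$, and a convex $C^1$ function $F(q,v,p)\ge0$ on an open convex neighborhood of*
$$\Sigma_0=\{(q,v,p)\in\mathbb R^2\times\mathbb R\times\mathbb C:\ |q_1|,|q_2|,|p|\le2,\ |v|\le20\},$$
*with $F(0,0,1)=0$, such that the following holds for all large $R$. Let $\xi(\tau)\in[-1,1]$ be a signal, zero for $\tau<0$, such that*
$$\Big|\frac1{\sqrt R}\int_{k\sqrt R}^{(k+1)\sqrt R}(h*\xi)^2\,d\tau-c_*\Big|\le\varepsilon_2\tag{4.14}$$
*for every integer $k\ge0$ whose window lies in the time interval considered. Suppose that $(q,v,p)$ starts at $(0,0,1)$ and solves*
$$\dot q=-C_0^{-1}\nabla_qF+(\xi,\xi)+e_1,\qquad\dot v=-\partial_vF+e_2,\qquad\dot p=-\frac\nu R(M\nabla_pF+e_3),$$
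*where $|e_i|\le\varepsilon_2$. Then the path stays in $\Sigma_0$, and $s\mapsto p(Rs)$ is a $\delta$-rotation.*

*Proof.* Write $\varepsilon=\varepsilon_2$. Put $z_1=q_1-q_2$, $z_2=2q_2-q_1$, $z=z_1+iz_2$ and $r=v-\langle z,p\rangle$. On a bounded open convex neighborhood of $\Sigma_0$ define
$$F=\frac{C_0}2(q_1^2+2q_2^2)+\frac{r^2}{2\varepsilon}+\frac{(|p|-1)_+^2}{2\varepsilon}+\varepsilon|p-1|^2.$$
The Hessian form of $r^2/(2\varepsilon)$ is at least $-2\varepsilon^{-1}|r|\,|dz|\,|dp|$. So $F$ is convex once $C_0$ is large in terms of $\varepsilon$. We also take $C_0$ so large that $|\nabla_q(r^2/2\varepsilon)|\le\varepsilon C_0$.

Below, $O(\cdot)$ is uniform in $\varepsilon$ and in $R$ large, while $o(1)$ refers to $R\to\infty$ with $\varepsilon$ fixed. We argue up to the first time the path meets the boundary of $\Sigma_0$. From $\dot q_k=-kq_k+\xi+O(\varepsilon)$ for $k=1,2$, we get
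$$|q_k|\le1+O(\varepsilon),\quad\dot z=O(1),\quad z_2=h*\xi+O(\varepsilon),\quad\dot z_1=z_2+O(\varepsilon).$$
Moreover $|\dot p|\le C(\varepsilon)/R$. Hence $\dot r=-r/\varepsilon+O(1)$, so $r=O(\varepsilon)$. With $\lambda(p)=(|p|-1)_+/(\varepsilon|p|)$, the equation for $v$ gives
$$\nabla_pF=\dot vz+\lambda(p)p+O(\varepsilon).$$

On a window $I$ of (4.14), we have $p=p_I+o(1)$ for a constant $p_I$. Write $[\,\cdot\,]$ for the average over $I$. Derivatives of bounded functions have average $o(1)$. Applying this to $vz$, $z_1^2$, $z_2^2$ and $z_1z_2$ gives
$$\begin{aligned}
[\dot vz]&=-[\langle z,p_I\rangle\dot z]+O(\varepsilon)+o(1)\\
&=ip_I[z_2\dot z_1]+O(\varepsilon)+o(1)=ic_*p_I+O(\varepsilon)+o(1).
\end{aligned}$$

Let $\bar p(s)$ interpolate $p(Rs)$ linearly between the endpoints of the windows. For large $R$,
$$\bar p'=-\nu(1+i\beta)\big(ic_*+\lambda(\bar p)\big)\bar p+O(\varepsilon).$$
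While $|\bar p|\ge1/2$, this implies
$$(\log|\bar p|)'=\nu\big(\beta c_*-\lambda(\bar p)\big)+O(\varepsilon),\qquad(\beta\log|\bar p|-\arg\bar p)'=2\pi+O(\varepsilon).$$
Since $\beta c_*>0$, the first equation keeps $|\bar p|$ in $[1,1+O(\varepsilon)]$. The second shows that $\chi=(\beta\log|\bar p|-\arg\bar p)/(2\pi)$ satisfies
$$\chi'=1+O(\varepsilon),\qquad p(Rs)=e(\chi(s))+O(\varepsilon).$$
On a last incomplete window $p$ changes by $o(1)$, and we extend $\chi$ with slope one. For small $\varepsilon$, these estimates keep the path off the boundary of $\Sigma_0$ and prove the lemma. ∎

A **ridge function** is a function $w\mapsto\psi(\langle a,w\rangle)$, where $\psi\ge0$ is convex with a bounded Lipschitz derivative. The next lemma, proved in the appendix, imitates a convex function by a sum of ridge functions at the cost of one extra variable.

**Lemma 11.** *Let $F\ge0$ be convex and $C^1$ on an open convex set $\Omega\subset\mathbb R^n$. Let $\Sigma'\subset\Omega$ be compact, let $w^\circ\in\Sigma'$ satisfy $F(w^\circ)=0$, and let $\varepsilon>0$. There is a finite sum $\Psi(w,\mu)$ of ridge functions on $\mathbb R^{n+1}$, with $\Psi(w^\circ,0)=0$, that has the following property.*

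*Let $V>0$, and let $\Gamma$ be sufficiently large in terms of $\Psi$, $\Sigma'$, $\varepsilon$ and $V$. Every path from $(w^\circ,0)$ with*
$$w\in\Sigma',\qquad|w'|\le V,\qquad|\mu'+\Gamma\partial_\mu\Psi|\le1$$
*satisfies $|\Psi-F|+|\nabla_w\Psi-\nabla F|\le\varepsilon$ at all times.*

*Proof of Theorem 4.* We build a finite-dimensional block for each large horizon $T$, and then take a direct sum of blocks.

*Step 1: constants independent of $T$.* Fix $0<\epsilon<\min\{\epsilon_0/7,\gamma_\omega/3,(1-\theta)/3\}$ and let $\gamma=\gamma_\omega-\epsilon$. Take $\delta,Z$ from Lemma 9. Fix $\Lambda$ so large that this lemma applies and
$$\Theta:=\frac{\delta\gamma\Lambda^\gamma}{3Z}\in[\Lambda^{\gamma-\epsilon},\Lambda].$$
Take $F,\varepsilon_2,C_0$ from Lemma 10. Apply Lemma 11 to $\Phi$ and to $F$, on compact neighborhoods of $\Sigma$ and $\Sigma_0$, with accuracy $\min\{\frac12,\varepsilon_1,\varepsilon_2\}/(3\|M\|)$. Call the results $\Psi$ and $\Psi_0$. Put
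$$m_j=\frac{\varepsilon_2}{9Z\|M\|}\,\Theta^{j-1}.$$
A large constant $\Gamma$ will be fixed in Step 4.

*Step 2: one block.* From now on $o(1)$ refers to $T\to\infty$. Put
$$\varpi=T^{-\epsilon},\quad\varsigma^2=T^{-\theta-\epsilon},\quad R=T^\epsilon,\quad R_j=R\Lambda^{j-1},\quad t_0=\lceil T^{\epsilon/2}\rceil,\quad\tau_t=\varpi\sum_{k=t_0}^{t-1}\eta_k.$$
Then $\tau_T\asymp T^{1-\theta-\epsilon}$. Let $N=O(\log T)$ be the largest integer with $R_N\le\tau_T$. The state of the block is
$$W=(a,q,v,p,\mu_0,u^1,\mu_1,\dots,u^N,\mu_N),$$
where $a$ and the $\mu_j$ are real and $u^j\in\mathbb C^n$. Write $\zeta^1=p$ and $\zeta^{j+1}=1+\ell u^j$. Let $W^\circ$ be the state with $p=1$ and all other coordinates zero.

Let $\psi_0(x)=\sqrt{1+x^2}-1$. Let $\psi_1(x)=(x-1)^2/4$ on $[-1,1]$, extended by its tangent lines at $\pm1$. Define
$$\begin{aligned}
\mathcal G(W)={}&\varsigma^{-2}\psi_1(\varsigma a)+\varsigma^{-2}\psi_1(-\varsigma a)+C_0\psi_0(a-q_1-q_2)\\
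&+\Psi_0(q,v,p,\mu_0)+\sum_{j=1}^Nm_j\Psi(u^j,\zeta^j,\mu_j).
\end{aligned}$$
This is a sum of $O(\log T)$ ridge functions $\mathcal G_i$. The sum of the first two is minimized at $a=0$, and all the others vanish at $W^\circ$. So $W^\circ$ minimizes $\mathcal G$.

The following table defines a diagonal matrix $\mathcal D$, which commutes with $M$, and a time unit $R_*$ for each coordinate.

| Coordinate | $a,\ v$ | $q$ | $\mu_0$ | $p$ | $u^j$ | $\mu_j$ |
|---|---|---|---|---|---|---|
| Entry of $\mathcal D$ | $1$ | $1/C_0$ | $\Gamma$ | $\nu/R$ | $1/(m_jR_j)$ | $\Gamma/(m_jR_j)$ |
| Time unit $R_*$ | $1$ | $1$ | $1$ | $R$ | $R_j$ | $R_j$ |

For each $i$, create an example of probability $\varpi$ whose loss at the parameter $w$ is
$$\varsigma^2\mathcal G_i(W),\qquad W=W^\circ+\varsigma^{-1}\mathcal D^{1/2}w.$$
This loss has the form $\phi(i,\langle w,\mathbf x_i\rangle)$ for a unit vector $\mathbf x_i$, and $\phi(i,0)\le1/4$.

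The derivatives $\phi'(i,\cdot)$ are bounded and Lipschitz, uniformly in $i$ and $T$. For a term of $m_j\Psi$, the entries of $\mathcal D$ on its variables are $O(1/(m_jR_j))$. Its derivative is therefore $O(\varsigma\sqrt{m_j/R_j})=O(1)$, with Lipschitz constant $O(1/R_j)$. For the other terms the claim is immediate.

With the kernel $\langle M\mathbf x_i,\mathbf x_{i'}\rangle$, algorithm (1.1) starts at $W^\circ$. On drawing example $i$ it performs
$$W_{t+1}=W_t-\eta_t\mathcal DM\nabla\mathcal G_i(W_t).\tag{4.15}$$
Examples outside the block leave $W_t$ unchanged.

*Step 3: the noise.* With probability $1-O(\varpi t_0\log T)=1-o(1)$, no example of the block is drawn before $t_0$. We condition on this event and write $W(\tau)=W_t$ on $[\tau_t,\tau_{t+1})$.

The third term of $\mathcal G$ enters (4.15) through $\xi=\psi_0'(a-q_1-q_2)\in[-1,1]$. For the analysis, we clip $q_1+q_2$ to $[-5,5]$ in this expression. Step 4 shows that, with probability $1-o(1)$, the clipping is never active up to time $\tau=R_N/2$. On that event the clipped and original recursions coincide up to that time. The following fact is proved in the appendix.

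**Lemma 12.** *For the clipped recursion, with probability $1-o(1)$, inequality (4.14) holds for all windows in $[0,\tau_T]$.*

Now consider any real coordinate of $W$ other than $a$. Its increment at step $t$ is $O(\eta_t/R_*)$, and it is nonzero with conditional probability $O(\varpi)$. Over a unit interval of $\tau$, its martingale part thus has predictable variance $O(\eta_{t_0}/R_*^2)$.

Freedman's inequality [3] states that a real martingale started at zero, with increments bounded by $d$ and predictable variance at most $V$, reaches modulus $r$ with probability at most $2\exp(-r^2/(2V+2dr/3))$. We apply it with $r=\eta_{t_0}^{1/4}/R_*$, which gives a bound $2\exp(-c\eta_{t_0}^{-1/2})$. There are $O(T\log T)$ pairs of a coordinate and a unit interval. So with probability $1-o(1)$, all these fluctuations are uniformly $o(1/R_*)$.

For the coordinates other than $a$, let $\widetilde W(\tau)$ be the sum of the initial value, the integral of the drift up to $\tau$, and the martingale part interpolated linearly between integer times. Then $\widetilde W-W=o(1)$ in each coordinate. The derivative of $\widetilde W$ equals the drift $-\mathcal DM\nabla\mathcal G(W)$, with $\xi$ clipped, up to $o(1/R_*)$. Since $\Psi$ and $\Psi_0$ have Lipschitz gradients, we may evaluate these gradients at $\widetilde W$ at the cost of another $o(1/R_*)$.

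*Step 4: the cascade.* We work on the events of Step 3 and follow $\widetilde W$ up to time $R_N/2$. We stop earlier if $(q,v,p)$ or some $(u^j,\zeta^j)$ reaches the boundary of its neighborhood from Step 1.

The gradients of $\Psi$ and $\Psi_0$ are globally bounded. So the speed of $(q,v,p)$ in the time $\tau$, and the speed of $(u^j,\zeta^j)$ in the time $s=\tau/R_j$, are at most some $V$ independent of $j$ and $\Gamma$, for all large $T$. In the same time units,
$$\dot\mu_0=-\Gamma\partial_\mu\Psi_0+o(1),\qquad\frac{d\mu_j}{ds}=-\Gamma\partial_\mu\Psi+o(1).$$
Fix $\Gamma$ as Lemma 11 requires. Then $\Psi$ and $\Psi_0$ approximate $\Phi$ and $F$ along the path with the chosen accuracy. In particular, $|\nabla_\zeta\Psi|\le3Z$.

The extra force on $p$ has size $|Mm_1\nabla_\zeta\Psi|\le\varepsilon_2/3$. Hence the equations of Lemma 10 hold with errors at most $\varepsilon_2$. It follows that $\zeta^1=p$ is a $\delta$-rotation in the time $\tau/R_1$.

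In the time $s=\tau/R_j$ we have
$$\frac{du^j}{ds}=-M\big(\nabla_u\Psi(u^j,\zeta^j,\mu_j)+\ell^*b\big)+o(1),\qquad b=\Theta\,\nabla_\zeta\Psi(u^{j+1},\zeta^{j+1},\mu_{j+1}),$$
with $b=0$ for $j=N$. Here $|b|\le3Z\Theta=\delta\gamma\Lambda^\gamma$. Suppose that $\zeta^j$ is a $\delta$-rotation with phase $\chi_j$. Lemma 9 then shows that $\zeta^{j+1}$ is a $\delta$-rotation in the time $\tau/R_{j+1}$, with phase $\chi_{j+1}(s)=\chi_j(\Lambda s)/\Lambda$. By induction, Lemma 9 applies at every level.

Consequently all the paths remain in $\Sigma_0$ or $\Sigma$. There is no early stop, and the clipping is never active.

Let $t^*$ be the deterministic index with $\tau_{t^*}\le R_N/2<\tau_{t^*+1}$. Then $t^*\asymp T$. Since $\chi_N(1/2)\in[1/4,3/4]$, Lemma 9 gives $\Phi(u^N,\zeta^N)\ge1$ at time $R_N/2$. Hence $\Psi(u^N,\zeta^N,\mu_N)\ge1/2$ at $W_{t^*}$. With probability $1-o(1)$, the excess error of the block at step $t^*$ is therefore at least
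$$\tfrac12\varpi\varsigma^2m_N\ge c\,T^{-\theta-2\epsilon}\big(T^{1-\theta-2\epsilon}\big)^{\gamma-\epsilon}\ge c\,T^{-\theta+\gamma_\omega(1-\theta)-6\epsilon}.\tag{4.16}$$

*Step 5: a single problem.* Choose horizons $T_1<T_2<\cdots$ growing so fast that the failure probabilities are summable and the total probability of all examples is at most one. This is possible because a block has total probability $O(T^{-\epsilon}\log T)$.

Place the blocks in mutually orthogonal subspaces. Give the remaining probability to an example with zero feature and zero loss. Index the examples by $\mathcal X=\mathcal Y=\mathbb N$, with $y=x$.

The kernel is $\omega$-sectorial by Lemma 6. Step 2 shows that $\phi'$ is bounded and that Assumption 1 holds with $\alpha=1$ and $f_H=0$. Each block evolves by (4.15), and $\hat A_t$ is the sum of the nonnegative excess errors of the blocks.

By the Borel–Cantelli lemma, (4.16) holds almost surely for all but finitely many blocks. Since $6\epsilon<\epsilon_0$, the assertion for $\hat A_t$ follows. The assertion for $A_t$ follows because the indices $t^*$ are deterministic and (4.16) has probability tending to one. ∎

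### 4.3 Proofs for convergence rates with high probability

*Proof of Theorem 5.* We return to the notation of Section 4.1. Now $G_t$ and $\xi_t$ are uniformly bounded.

Pinelis' inequality [15] states that a sum of Hilbert-valued martingale differences with norms at most $d_t$ has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum d_t^2))$. Apply it for each $\lambda$ to the sum in $\Xi_m$, integrate the tail, and use Jensen's inequality for the density $w$. This gives
$$\mathbb E\exp\Big(\frac{\Xi_m}{C\sum_{t=m}^T\eta_t^2}\Big)\le2.$$

By Hoeffding's lemma,
$$\mathbb E_{z_t}\exp\big(-s\eta_t\langle g_t,M\xi_t\rangle\big)\le\exp\big(Cs^2\eta_t^2\|g_t\|^2\big).$$
Take $s=1/(2C\eta_m)$. For $t\ge m$ the exponent on the right is at most $\frac s2\eta_t\|g_t\|^2$, so $\mathbb E\exp(sN_m)\le1$.

Markov's inequality and a union bound now show that, with probability at least $1-\delta$,
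$$V_m\le C\Big(\eta_m+\sum_{t=m}^T\eta_t^{1+\alpha}\Big)\log\frac{2T}\delta\qquad\text{for all }m\le T.$$
Insert this in Proposition 8. The sums over $t$ are handled by (4.6) and (4.7). For the remaining terms, $\eta_1/B_1\le C\Delta_T$ and
$$\eta_m\Big(\frac1{B_{m+1}}-\frac1{B_m}\Big)=\frac{\eta_mb_m}{B_mB_{m+1}}\le\frac{C\eta_m^{1+\alpha}}{B_{m+1}}.$$
Their total is also $O(\Delta_T)$. ∎

## Appendix A. Some Additional Proofs

*Proof of Lemma 6.* Write $c_j=a_j+ib_j$, $f=\sum a_jS_{x_j}$ and $h=\sum b_jS_{x_j}$. Then
$$\sum_{j,k}c_j\overline{c_k}K(x_j,x_k)=\|f\|^2+\|h\|^2-2i\sum_{j,k}a_jb_k(K-S)(x_j,x_k).$$
Sectoriality says that the last sum has modulus at most $\frac\beta2(\|f\|^2+\|h\|^2)$. After rescaling $a$ and $b$, this is equivalent to the bound $\beta\|f\|\|h\|$. The sum therefore defines a bounded skew form $\langle Jf,h\rangle$ on $H$, and $K(x,x')=\langle(I+J)S_x,S_{x'}\rangle$. The same identity, with feature vectors in place of the $S_x$, proves the converse. ∎

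*Proof of Lemma 11.* Let $l_1,l_2,\dots$ be the tangent affine functions of $F$ at a dense sequence in $\Omega$. They satisfy $l_i(w^\circ)\le0$. For $k\in\mathbb N$ put $s=k^{-2}$. Choose a convex $C^2$ function $\psi\ge0$, with bounded first and second derivatives, such that $x_+-s\le\psi(x)\le x_+$. Define
$$\Psi(w,\mu)=\sqrt{\mu^2+s^2}-s+\sum_{i\le k}\psi(l_i(w)-\mu).$$
Then $\Psi(w^\circ,0)=0$, $\partial_\mu^2\Psi>0$, and $\Psi$ is coercive in $\mu$. So its minimizer $\mu^*(w)$ in $\mu$ is a $C^1$ function, with $\mu^*(w^\circ)=0$.

The function $F_k(w)=\Psi(w,\mu^*(w))$ is convex, with gradient $\nabla_w\Psi(w,\mu^*(w))$. It lies within $(k+1)s$ of
$$\min_\mu\Big[|\mu|+\sum_{i\le k}(l_i(w)-\mu)_+\Big]=\max\{0,l_1(w),\dots,l_k(w)\}.$$
Hence $F_k\to F$ pointwise on $\Omega$. When differentiable convex functions converge pointwise to a differentiable function on an open convex set, the functions and their gradients converge uniformly on compact subsets [17, Theorems 10.8 and 25.7].

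We can therefore fix $k$, and then $\varepsilon'>0$, so that the required inequality holds whenever $w\in\Sigma'$ and $|\mu-\mu^*(w)|\le\varepsilon'$. Consider the compact set where $w\in\Sigma'$ and $\varepsilon'/2\le|\mu-\mu^*(w)|\le\varepsilon'$. There $\partial_\mu\Psi$ has the sign of $\mu-\mu^*(w)$ and is bounded away from zero. Along the path, $\mu^*(w)$ has speed at most $CV$. For large $\Gamma$, the quantity $|\mu-\mu^*(w)|$ decreases on this set, so it never exceeds $\varepsilon'/2$. ∎

*Proof of Lemma 12.* Put $x_t=\varsigma a_t$. This variable has three possible nonzero increments, each of probability $\varpi$:
$$-\tfrac12\eta_t(x_t-1),\qquad-\tfrac12\eta_t(x_t+1),\qquad-\eta_t\varsigma C_0\xi.$$
For large $T$ all three preserve $[-1,1]$. For the third, note that the clipping gives $\xi$ the sign of $x_t$ when $|x_t|>5\varsigma$. Conditionally on the past,
$$\mathbb E(x_{t+1}-x_t)=-\varpi\eta_t\big(x_t+O(\varsigma)\big),\qquad\mathbb E(x_{t+1}-x_t)^2=\varpi\eta_t^2\Big(\frac{1+x_t^2}2+O(\varsigma^2)\Big).\tag{A.1}$$

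Write $\eta(\tau)=\eta_t$ and $x(\tau)=x_t$ on $[\tau_t,\tau_{t+1})$. Uniformly for $\log^2T\le\tau\le\tau_T$, we have $\eta(\tau)\to0$ and $\varsigma^2/\eta(\tau)\to0$. The ratio $\eta(\tau')/\eta(\tau)$ is bounded for $\tau'\in[\tau/2,\tau]$, and it tends to one when $\tau-\tau'$ stays bounded.

We claim that, uniformly over these $\tau$ and over all histories,
$$\mathbb E\big[(h*\xi)^2(\tau)\,\big|\,\text{history up to }\tau-\tfrac12\log^2T\big]=c_*+o(1).\tag{A.2}$$
It suffices to prove this along an arbitrary sequence of horizons, times and histories. By (A.1),
$$\mathbb Ex_{t+1}^2\le(1-\varpi\eta_t)\,\mathbb Ex_t^2+C\varpi\eta_t^2.$$
Fix $r_0>0$ and put $X=x/\sqrt{\eta(\tau)}$. Iterating from $|x|\le1$ gives $\mathbb EX(\tau-r_0)^2\le C$ for large $T$, with $C$ independent of $r_0$. Pass to a subsequence on which $X(\tau-r_0)$ converges in law.

We use the diffusion approximation theorem [2, Chapter 7, Theorem 4.1]. It gives convergence in law to a well-posed diffusion with continuous coefficients under three conditions: the initial laws converge, the jumps vanish uniformly, and the integrated drift and predictable variance agree asymptotically with those of the diffusion up to the exit from each bounded set.

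The jumps of $X$ are $O(\sqrt{\eta(\tau)})$, and (A.1) identifies the drift and variance. So on $[\tau-r_0,\tau]$ the process $X$ converges to a solution of
$$dX=-X\,d\tau+2^{-1/2}dB,$$
where $B$ is a Brownian motion. This limit spends zero time at $0$. Also
$$\xi=\psi_0'\big(X\sqrt{\eta(\tau)}/\varsigma+O(1)\big),\qquad\sqrt{\eta(\tau)}/\varsigma\to\infty.$$
Hence $\int_0^{r_0}h(r)\xi(\tau-r)\,dr$ converges in law to the same integral with the sign of the limit in place of $\xi$. The rest of the convolution is $O(e^{-r_0})$.

Driven by the same Brownian motion, the limit differs from a stationary solution by $O(e^{-(r_0-r)})$ in $L^2$ at time $\tau-r$. Letting $r_0\to\infty$ and using bounded convergence proves (A.2).

Finally, cut each window of length $\sqrt R$ into equal pieces of length comparable to $\log^3T$. The average of $(h*\xi)^2$ over a piece is bounded. By (A.2), its conditional mean given the history at the start of the piece is $c_*+o(1)$. The Azuma–Hoeffding inequality bounds the probability that (4.14) fails on a given window by $2\exp(-c\sqrt R/\log^3T)$. There are $O(T)$ windows, and a union bound completes the proof. ∎
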